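# Sharp Thresholds and an Optimal Cut-off for Spatial CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating a weak signal region in a noisy image requires deciding how much of the image to report. The Spatial CUSUM method of Zhang and Zhu sorts blocks by their means and cuts the list at the maximum of a CUSUM statistic. Their main theorem asserts that, as the number and size of the blocks grow, the cut-off falls between the number of blocks inside the region and the number meeting it. We determine when this is true. For each moment class of noise we give a necessary and sufficient block size, and for Gaussian noise we locate a zero–one transition up to its additive constant. We then construct a corrected cut-off with a finite-sample guarantee that allows heterogeneous, locally dependent noise. In the plane its blocks may grow arbitrarily slowly, and in higher dimensions they need not grow. A matching lower bound shows that its condition cannot be weakened.

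## 1 Introduction

Brain imaging, disease surveillance and environmental monitoring all look for regions where the mean of a noisy field is slightly raised. Classical approaches use scan statistics (Kulldorff, 1997) or multiple testing with local aggregation (Zhang et al., 2011).

Zhang and Zhu (2019) proposed Spatial CUSUM for regions of arbitrary shape. Among $b$ blocks, let $l_1$ lie inside the region and let $l_2$ meet it. Their Theorem 1 states that the CUSUM cut-off $t$ satisfies
$$\mathbb P(l_1\le t\le l_2)\to1 \tag{1}$$
as $b$ and the block size tend to infinity, for a fixed signal and i.i.d. noise. We call a cut-off *valid* if it satisfies (1). Their proof treats the sorting as asymptotically perfect, which requires the block size to grow fast enough relative to $b$. As a joint limit the statement can fail, even for Gaussian noise.

Later work has studied other estimators. Consider a planar image with $n$ sites, signal-to-noise ratio $\delta$ and a regular region. Under sub-Gaussian noise, Yu et al. (2022) and Wang and Zheng (2025) bound the number of misclassified sites by $O(\delta^{-2}\sqrt n\log n)$. That is a stronger loss than the one in (1). With $k\times k$ blocks, their bounds reach the tolerance in (1), about $k\sqrt n$ sites, when $k\delta^2\gtrsim\log n$. Total variation bounds (Hütter and Rigollet, 2016) reach it when $k\delta$ exceeds a power of $\log n$. Bonnerjee et al. (2026) localize rectangular patches under dependence. None of these papers analyzes the cut-off $t$.

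In this paper we prove the following. Here $w=l_2-l_1$ and each block has $m+1$ sites.

- For Gaussian noise and a region that does not occupy exactly half of the domain, validity of $t$ requires $w\delta^2\to\infty$. Given this, the probability in (1) jumps from $0$ to $1$ at $m\delta^2=8\log(b/w)-4\log\log(b/w)+\text{an explicit constant}$ (Theorem 1).
- For a fixed signal, $t$ is valid for all noise laws with a finite $\nu$th moment if and only if $b=O(wm^{\nu-1})$ (Theorem 2).
- A corrected cut-off misses $[l_1,l_2]$ with probability at most $Cbw^{-2}\{(m\delta^2)^{-1}+(m\delta^2)^{-3}\}$ (Theorem 3). In the plane it is valid as soon as $k\delta\to\infty$.
- If $w\gtrsim\sqrt b$ and this bound does not tend to zero, no cut-off is uniformly valid (Theorem 4).

Several ideas come from earlier work. Maximizing a CUSUM along a score is akin to maximizing the empirical Youden index (Hsieh and Turnbull, 1996). Our use of the Hájek–Rényi inequality follows Bai (1994). Chitra et al. (2021) showed that likelihood estimates of anomaly size can be biased, and corrected them with a mixture model. Recovering a mixing law from moments or repeated measurements is classical (Lindsay, 1989; Hall and Zhou, 2003). Our moment-matching bound follows Wu and Yang (2020). Lemma 2 is a quantitative two-node case of the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975, §3.41).

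Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

On a finite domain $\mathscr D$ with $n$ sites we observe
$$x(s)=\mu_0+\Delta\,\mathbb I(s\in\mathscr D_{\mathscr A})+\epsilon(s),$$
where $\mu_0$, $\Delta>0$ and the signal region $\mathscr D_{\mathscr A}$ are unknown, and the noise has mean zero.

The domain is divided into blocks $B_1,\dots,B_b$. Let $p_i$ be the fraction of signal sites in $B_i$. There are $l_1$ *signal* blocks with $p_i=1$ and $b-l_2$ *null* blocks with $p_i=0$. The other $w=l_2-l_1$ blocks form the set $\partial$ of *boundary* blocks.

Spatial CUSUM picks one site uniformly and independently in each block. Let $\gamma_i$ be the observation there, and let $\tilde\mu_i$ be the mean of the other observations in $B_i$. Sort the blocks by decreasing $\tilde\mu_i$, breaking ties by index. The *prefix* $S_r$ is the set of the first $r$ blocks. With $\bar\gamma=b^{-1}\sum_i\gamma_i$, the cut-off is
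$$t\in\arg\max_r|C_r|,\qquad C_r=\sum_{i\in S_r}(\gamma_i-\bar\gamma).$$

When the noise has variance $\sigma^2$, put $\delta=\Delta/\sigma$ and $\rho=\delta\sqrt m$. We study $t$ under the following assumption.

**Assumption A.**

1. The noise is i.i.d. with a fixed law $F$, each block has $m+1$ sites, and $b,m\to\infty$.
2. Either $\Delta$ is fixed, or $0<\sigma<\infty$, $\Delta$ is bounded and $\rho\to\infty$.
3. We have $l_1/b\to\theta\in(0,1)$ and $w=o(b)$.
4. The empirical law of $\{p_i:i\in\partial\}$ converges weakly to a continuous distribution function $G$ that is strictly increasing on $[0,1]$.

Item 4 implies $w\to\infty$. By Weyl's equidistribution theorem, a square image cut by a line of irrational slope satisfies items 3 and 4, with $w\asymp\sqrt b$.

## 3 Proposed method

### 3.1 The first step: locating the CUSUM cut-off

For a set $S$ of blocks, let $\mathrm{FP}(S)$ count the null blocks in $S$ and let $\mathrm{FN}(S)$ count the signal blocks outside $S$. Define
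$$\Lambda(S)=\sum_{i\in S}(\theta-p_i)_++\sum_{i\notin S}(p_i-\theta)_+ .$$
The CUSUM cut-off nearly minimizes this loss, even when the sorting is imperfect.

**Lemma 1.** *Suppose Assumption A holds, and either $\Delta$ is fixed or $w\delta^2\to\infty$. Let $a$ be a deterministic sequence with $w\le a=o(b)$ and $\min_r\Lambda(S_r)=O_p(a)$. Then*
$$\Lambda(S_t)\le\min_r\Lambda(S_r)+o_p(a).$$

Minimizing $\Lambda$ does not balance FP against FN, and their difference can push $t$ out of $[l_1,l_2]$. To quantify this, let $\bar\Phi$ be the standard normal tail and put
$$M=b\,\bar\Phi(\rho/2),\qquad x_b=\bar\Phi^{-1}(w/b),\qquad y_0=\min\{1/2,\;x_b/\rho\}.$$
Let $y^*$ be the point of $[y_0,1-y_0]$ nearest to $\theta$.

Let $\eta$ be the average of $m$ noise variables divided by $\Delta$. We say that the noise has *normal tails* if $F$ is continuous and
$$\mathbb P(\pm\rho\eta>x)/\bar\Phi(x)\to1\quad\text{uniformly for }0\le x\le x_b+1. \tag{2}$$
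Gaussian noise has normal tails. For a law with an exponential moment, Cramér's theorem gives this ratio limit for $0\le x=o(m^{1/6})$ (Petrov, 1975, Ch. VIII). So (2) holds for all such laws when $\log^3(b/w)=o(m)$.

**Theorem 1.** *Suppose Assumption A holds and $0<\sigma<\infty$.*

*(a) If $w\delta^2\not\to\infty$, then $t$ is not valid.*

*(b) If $w\delta^2\to\infty$ and the noise has normal tails, then*
$$t=l_1+w\{1-G(y^*)\}+(1-2\theta)M+o_p(w+M).$$

*(c) Under the conditions of (b), suppose $\theta\ne1/2$. Put*
$$\lambda^*=\begin{cases}G(1/2)/(1-2\theta),&\theta<1/2,\\ \{1-G(1/2)\}/(2\theta-1),&\theta>1/2,\end{cases}$$
$$\rho_c^2=8\log\frac bw-4\log\log\frac bw-4\log\{4\pi(\lambda^*)^2\}.$$
*Then $\mathbb P(l_1\le t\le l_2)$ tends to $1$ if $\liminf(\rho^2-\rho_c^2)>0$, and to $0$ if $\limsup(\rho^2-\rho_c^2)<0$.*

The model of Zhang and Zhu assumes only a zero mean, and their proof assumes a finite variance. The next result covers both cases.

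**Theorem 2.** *Fix $\Delta$ and $\nu\ge1$, and let the blocks and regions satisfy Assumption A. Then $t$ is valid for every centered $F$ with $\mathbb E|\epsilon|^\nu<\infty$ if and only if*
$$b=O(wm^{\nu-1}).$$
*If this condition holds, then $(t-l_1)/w\to1-G(\theta)$ in probability. If it fails, there is such an $F$ for which $\mathbb P(t>l_2)\to1$ along a subsequence.*

### 3.2 The second step: correcting the cut-off

We keep the sorted list and change where it is cut. Assumption A is no longer imposed. Call a region *$\kappa$-regular* if $w\ge1$ and
$$l_1\ge\kappa b,\qquad b-l_2\ge\kappa b,\qquad \sum_i p_i^2(1-p_i)^2\ge\kappa w.$$
Assumption A implies this eventually, for some $\kappa>0$. The definition places no condition on how the blocks are arranged.

**Lemma 2.** *For a $\kappa$-regular region, let $v$ and $g$ be the variance and third central moment of the empirical law of $p_1,\dots,p_b$. Then*
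$$q=\frac12\Big(1-\frac{g}{\sqrt{g^2+4v^3}}\Big)\quad\text{satisfies}\quad l_1+\frac{\kappa^2w}{2}\le bq\le l_2-\frac{\kappa^2w}{2}.$$

The number $q$ is unchanged by shifting or positively rescaling the $p_i$. It can therefore be estimated without knowing $\mu_0$ or $\Delta$.

We allow the noise to have a known *dependency graph*. This means that the noise vectors on two disjoint sets of sites are independent whenever no edge joins the sets. Suppose each site has at most $D$ neighbors, counting itself. Independent noise has $D=1$.

Choose a block uniformly. In it, choose an ordered triple $(s_1,s_2,s_3)$ of distinct, pairwise non-adjacent sites uniformly. Write $\mathbb E^*$ for the average over this choice with the data held fixed, and set
$$\bar x=\mathbb E^*x(s_1),\qquad \hat v=\mathbb E^*\prod_{j=1}^2\{x(s_j)-\bar x\},\qquad \hat g=\mathbb E^*\prod_{j=1}^3\{x(s_j)-\bar x\}.$$
The **corrected cut-off** $t^*$ is the integer nearest to
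$$\frac b2\Big(1-\frac{\hat g}{\sqrt{\hat g^2+4\hat v^3}}\Big),$$
with $t^*=0$ if $\hat v\le0$. When $D=1$, it is computed in $O(n)$ time from the first three power sums in each block.

**Theorem 3.** *For each $\kappa>0$ there is a constant $C_\kappa$ with the following property. Let the region be $\kappa$-regular, and let every block have at least $m\ge C_\kappa D$ sites. Let the noise variables have mean zero and variances at most $\sigma^2$; their laws may differ. Then*
$$\mathbb P\big(t^*\notin[l_1,l_2]\big)\le C_\kappa\frac{b}{w^2}\,(R+R^3),\qquad R=\frac{D\sigma^2}{m\Delta^2}.$$

If the noise variables share a fixed law, no moment is needed. For fixed $\mu_0$ and bounded $\Delta$, the field $\arctan x(s)$ again has two mean levels, with a gap of order $\Delta$. Its noise is bounded and has the same dependency graph, so Theorem 3 applies to it.

Validity also controls classification. Along the list FP increases and FN decreases, and $|\mathrm{FP}(S_r)-\mathrm{FN}(S_r)|\le w$ for $r\in[l_1,l_2]$. Hence on the event $t^*\in[l_1,l_2]$,
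$$(\mathrm{FP}+\mathrm{FN})(S_{t^*})\le2\min_r(\mathrm{FP}+\mathrm{FN})(S_r)+w.$$

The condition for validity given by Theorem 3 is the best possible.

**Theorem 4.** *Let the noise be i.i.d. $N(0,\sigma^2)$, let $\kappa\le1/100$, and let all blocks have $m+1$ sites with $m\ge\max(2,C_\kappa)$. Let $b\to\infty$ and $\sqrt b\lesssim\bar w=o(b)$. Consider all $\mu_0$, all gaps in $[\Delta,2\Delta]$, and all $\kappa$-regular regions with $\bar w/2\le w\le\bar w$. A cut-off that is valid uniformly over this class exists if and only if*
$$b\,(\rho^{-2}+\rho^{-6})=o(\bar w^2). \tag{3}$$
*In that case $t^*$ is such a cut-off.*

### 3.3 Neighbor size selection

In the plane, take $k\times k$ blocks under Assumption A, with $w\asymp\sqrt b=\sqrt n/k$. The theorems give the following conditions for validity. The Gaussian rows assume $\theta\neq1/2$.

| Setting | CUSUM cut-off $t$ | Corrected cut-off $t^*$ |
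|---|---|---|
| Fixed $\Delta$, all centered laws | no choice of $k$ | $k\to\infty$, after $\arctan$ |
| Fixed $\Delta$, all laws of finite variance | exactly when $k\gtrsim n^{1/6}$ | $k\to\infty$ |
| Fixed $\Delta$, Gaussian noise | transition at $k^2\delta^2=4\log b-4\log\log b+O(1)$ | $k\to\infty$ |
| Weak Gaussian signal, best $k$ | exactly when $\delta\gg(\log n/n)^{1/6}$ | $\delta\gg n^{-1/2}$ |

For the last row, Theorem 1 requires $b\delta^4\to\infty$ and $\rho^2\gtrsim\log b$. Since $n\sim b\rho^2/\delta^2$, these force $n\delta^6/\log n\to\infty$. Conversely, under this condition $k^2\delta^2\sim5\log n$ works. For $t^*$, any $k$ with $1/\delta\ll k\ll\sqrt n$ works.

In dimension $d\ge3$, with $w\asymp b^{1-1/d}$ and a fixed signal, Theorem 3 permits a constant block size. The failure probability is then $O(b^{2/d-1})$.

## 4 Conclusion

We found the exact block sizes at which the Spatial CUSUM cut-off is valid, and a correction that attains the information-theoretic limit. Three questions remain. Theorem 1 does not locate the Gaussian transition when $\theta=1/2$, nor decide the case $\rho^2-\rho_c^2\to0$. Theorem 3 covers only local dependence with a known graph. Theorem 4 assumes $\bar w\gtrsim\sqrt b$ and allows any arrangement of blocks, so a method given further geometric information may do better.

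## Appendix A. Proof for Lemma 1

Both cut-offs are invariant under increasing affine maps of the data. In Appendices A–E we therefore take $\mu_0=0$ and $\Delta=1$. Write
$$\gamma_i=z_i+\xi_i,\qquad \tilde\mu_i=p_i+(p_i-z_i)/m+\eta_i.$$
Here $z_i\sim\mathrm{Ber}(p_i)$ indicates that the chosen site carries signal, $\xi_i$ is the noise at that site, and the $\eta_i$ are copies of $\eta$. All these variables are independent, and $\eta\to0$ in probability. In particular, the $\xi_i$ remain i.i.d. after sorting.

*Boundary blocks.* Say that a prefix $S$ has *level* $y$ if $\{i:\tilde\mu_i>y\}\subseteq S\subseteq\{i:\tilde\mu_i\ge y\}$. Every prefix has a level.

For any $\varepsilon>0$, the sets $S\cap\partial$ and $\{i\in\partial:p_i>y\}$ differ only at blocks with $|\tilde\mu_i-p_i|>\varepsilon$ or $|p_i-y|\le\varepsilon$. There are $o_p(w)$ boundary blocks of the first kind. Since $G$ is uniformly continuous, the two sets differ by $o_p(w)$ blocks, uniformly in $S$ and $y$.

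Put $K(y)=\int_\theta^y(p-\theta)\,dG(p)$. This function is continuous and nonnegative. It decreases strictly on $[0,\theta]$, increases strictly on $[\theta,1]$, and is constant on each side of $[0,1]$. Uniformly over prefixes $S$ and their levels $y$, we obtain
$$|S|-l_1=\mathrm{FP}(S)-\mathrm{FN}(S)+w\{1-G(y)\}+o_p(w), \tag{4}$$
$$\Lambda(S)=\theta\,\mathrm{FP}(S)+(1-\theta)\,\mathrm{FN}(S)+wK(y)+o_p(w), \tag{5}$$
$$\sum_{i\in S}(z_i-p_i)=o_p(w). \tag{6}$$
For (6), only boundary blocks contribute, and Kolmogorov's inequality gives $\sup_y|\sum_{i\in\partial,\,p_i>y}(z_i-p_i)|=O_p(\sqrt w)$.

*Noise sums.* The partial sums $T_j$ of i.i.d. copies of $\xi_1$ satisfy
$$\sup_j|T_j|/(j+a)=o_p(1). \tag{7}$$
For fixed $\Delta$, this follows from the strong law and $a\to\infty$. Otherwise $\xi_1$ has variance $\delta^{-2}$. The Hájek–Rényi inequality then bounds the probability that the supremum exceeds $\varepsilon$ by
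$$\varepsilon^{-2}\delta^{-2}\sum_{j\ge1}(j+a)^{-2}\le(\varepsilon^2\delta^2a)^{-1}\to0.$$
In particular, $\max_{j\le b}|T_j|=o_p(b)$ and $\bar\gamma=\theta+o_p(1)$.

*The sign of the maximum.* Some prefix has $\mathrm{FP}+\mathrm{FN}=o_p(b)$. Hence $\sum_{i\in S_r}z_i=\min(r,l_1)+o_p(b)$ uniformly in $r$, and so
$$C_r/b=\min(r/b,\theta)-\theta r/b+o_p(1)$$
uniformly. The main term is nonnegative, and its maximum tends to $\theta(1-\theta)$. Thus $t$ maximizes $C_r$ itself with probability tending to one.

*Comparison.* Up to a term that does not depend on $r$, we have $C_r=-\Lambda(S_r)+E_r$, where
$$E_r=\sum_{i\in S_r}(z_i-p_i)+\Big(\sum_{i\in S_r}\xi_i-\sum_{i\in S_{l_1}}\xi_i\Big)-(r-l_1)(\bar\gamma-\theta).$$
Also $|r-l_1|\le w+\Lambda(S_r)/\min(\theta,1-\theta)$. Use (6), and apply (7) on each side of $l_1$. This gives $|E_r|\le o_p(1)\{\Lambda(S_r)+a\}$ uniformly in $r$. Comparing $C_t$ with $C_r$ at a minimizer of $\Lambda(S_r)$ proves the lemma. ∎

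## Appendix B. Proof for Theorem 1

**Part (a).** Pass to a subsequence on which $w\delta^2$ is bounded, and put $h=\sqrt w/\delta$. For $l_1\le r\le l_2+2w$, the difference $C_r-C_{l_2}$ equals the corresponding signed sum of the $\xi_i$, up to an error of at most $2w(1+|\bar\xi|)$. We have $w=O(h)$ and $w|\bar\xi|=O_p(h\sqrt{w/b})$. So for some constant $H$, this error is at most $Hh$ with probability tending to one.

Put $L=2H+3$ and consider three independent events for the sorted $\xi_i$:

- all partial sums running backwards from $l_2$ to $l_1$ have modulus at most $2h$;
- the sum over $(l_2,l_2+w]$ lies in $(Lh,2Lh)$;
- the sum over $(l_2+w,l_2+2w]$ is below $-3Lh$.

Their probabilities stay away from zero, by Kolmogorov's inequality and the central limit theorem. Suppose they all occur and the error bound holds. Then $|C_r-C_{l_2}|\le(H+2)h$ on $[l_1,l_2]$, whereas
$$C_{l_2+w}-C_{l_2}>(H+3)h,\qquad C_{l_2+2w}-C_{l_2}<-(H+3)h.$$
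Whatever the sign of $C_{l_2}$, the maximum of $|C_r|$ lies outside $[l_1,l_2]$.

**Part (b).** Take $a=w+M$, which is $o(b)$. Put $\alpha(y)=b\,\mathbb P(\eta>y)$ and $\beta(y)=b\,\mathbb P(\eta\le y-1)$. Uniformly over prefixes $S$ of level $y$,
$$\mathrm{FP}(S)=(1-\theta)\alpha(y)+o_p(1)\{\alpha(y)+a\},\qquad \mathrm{FN}(S)=\theta\beta(y)+o_p(1)\{\beta(y)+a\}. \tag{8}$$

To see this, note that ties have probability zero. By the quantile transform, it suffices to consider the number $N(u)$ of values below $u$ among $n'\asymp b$ independent uniforms. As $u$ decreases, $N(u)/(n'u)$ is a martingale with mean one and variance at most $1/(n'u)$. By Doob's inequality it tends to one uniformly over $n'u\ge\sqrt a$. For smaller $u$, both $N(u)$ and $n'u$ are $O_p(\sqrt a)$ by monotonicity. This proves (8).

Let $\hat y$ be a level of $S_t$, and define
$$\mathcal L(y)=\theta(1-\theta)\{\alpha(y)+\beta(y)\}+wK(y).$$
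For any deterministic $y'$ with $\mathcal L(y')=O(a)$, Lemma 1 together with (4), (5) and (8) gives
$$\mathcal L(\hat y)\le\mathcal L(y')+o_p(a), \tag{9}$$
$$t-l_1=(1-\theta)\alpha(\hat y)-\theta\beta(\hat y)+w\{1-G(\hat y)\}+o_p(a). \tag{10}$$

It suffices to prove (b) along subsequences on which $y_0$ converges and $M/w\to\lambda\in[0,\infty]$. We use that $x_b\to\infty$, and that $\bar\Phi(x+c)/\bar\Phi(x)\to0$ as $x\to\infty$ for each $c>0$.

*Case $\lambda>0$.* Here $a\asymp M$ and $\rho/2\le x_b+o(1)$. Hence $y_0\to1/2$ and $y^*\to1/2$. By (2), locally uniformly in $u$,
$$\alpha(1/2+u/\rho^2)\sim Me^{-u/2},\qquad \beta(1/2+u/\rho^2)\sim Me^{u/2}.$$
Apply (9) with $y'=1/2$. By monotonicity of $\alpha$ and $\beta$, the variable $\hat u=\rho^2(\hat y-1/2)$ is $O_p(1)$. Therefore $K(\hat y)\to K(1/2)$ in probability, and (9) reduces to $\cosh(\hat u/2)\le1+o_p(1)$. Thus $\hat u=o_p(1)$, and (10) gives the claim.

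*Case $\lambda=0$.* Here $a\sim w$, and $y_0=x_b/\rho<1/2$ eventually. Put $y_1=\min(1/2,\,y_0+1/\rho)$. By (2), both $\alpha(y_1)$ and $\beta(1-y_1)$ are asymptotic to $\max\{M,b\bar\Phi(x_b+1)\}=o(w)$. Take $y'$ to be the point of $[y_1,1-y_1]$ nearest to $\theta$. Then (9) gives
$$\theta(1-\theta)\{\alpha(\hat y)+\beta(\hat y)\}+wK(\hat y)\le wK(y^*)+o_p(w). \tag{11}$$

Both $\alpha(y_0-1/\rho)$ and $\beta(1-y_0+1/\rho)$ are asymptotic to $b\bar\Phi(x_b-1)\gg w$. So $\hat y$ lies within $1/\rho$ of $[y_0,1-y_0]$ with probability tending to one. This gives $K(\hat y)\ge K(y^*)-o_p(1)$.

Now (11) yields $\alpha(\hat y)+\beta(\hat y)=o_p(w)$ and $K(\hat y)-K(y^*)=o_p(1)$. Since $K$ has a unique minimizer on the limiting interval, $\hat y-y^*=o_p(1)$. Again (10) gives the claim.

**Part (c).** Work along the same subsequences. If $\lambda=0$, then $(t-l_1)/w=1-G(y^*)+o_p(1)$. As $y^*$ lies between $\theta$ and $1/2$, the cut-off is valid. If $\lambda>0$, then in probability
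$$(t-l_1)/w\to1-G(1/2)+(1-2\theta)\lambda.$$
This limit lies in $(0,1)$ when $\lambda<\lambda^*$, and outside $[0,1]$ when $\lambda>\lambda^*$.

Finally, $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ shows that $M/w\to\lambda^*e^{-c/8}$ when $\rho^2=\rho_c^2+c$. Since $M$ decreases in $\rho$, the result follows. ∎

## Appendix C. Proof for Theorem 2

*Sufficiency.* If the noise is centered and $\mathbb E|\epsilon|^\nu<\infty$, then $\mathbb P(|\eta|>c)=o(m^{1-\nu})$ for every $c>0$ (Baum and Katz, 1965). When $b=O(wm^{\nu-1})$, the prefix $\{i:\tilde\mu_i>\theta\}$ therefore has $\mathrm{FP}+\mathrm{FN}=o_p(w)$. By (5), its loss is $o_p(w)$.

Lemma 1 with $a=w$ gives $\Lambda(S_t)=o_p(w)$. By (5), $(\mathrm{FP}+\mathrm{FN})(S_t)=o_p(w)$ and any level of $S_t$ tends to $\theta$ in probability. Then (4) gives $(t-l_1)/w\to1-G(\theta)\in(0,1)$.

*Necessity.* Choose a subsequence, indexed by $j\ge1$, with
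$$b_j\ge8^jw_jm_j^{\nu-1},\qquad m_j\ge\max(4^j,m_{j-1}^4),\qquad m_0=1.$$
Let $J$ equal $3m_j$ with probability $4^{-j}m_j^{-\nu}$ for each $j\ge1$, and $0$ otherwise. Then $\mathbb EJ^\nu<\infty$ and $\mathbb EJ\le1$. Let $F$ be the law of $J-\mathbb EJ$.

At stage $j$, call a block *hit* if $J\ge3m_j$ at one of the $m_j$ sites used in $\tilde\mu_i$. This has probability $h_j\asymp4^{-j}m_j^{1-\nu}$. Put $a=b_jh_j$, so that $w_j=o(a)$ and $a=o(b_j)$. Every hit block has $\tilde\mu_i\ge2$.

Given that a block is not hit, these $m_j$ noise variables are i.i.d., have mean $o(1)$, and lie in an interval of length $3m_{j-1}$. For large $j$, Hoeffding's inequality gives
$$\mathbb P(|\eta_i|>1/4\mid\text{not hit})\le2e^{-c\sqrt{m_j}}=o(h_j).$$

The number of hit null blocks is $N=(1-\theta+o_p(1))a$. The prefix $\{i:\tilde\mu_i>1/2\}$ has loss $\theta N+o_p(a)$. Lemma 1 now gives
$$\theta\,\mathrm{FP}(S_t)+(1-\theta)\,\mathrm{FN}(S_t)\le\theta N+o_p(a).$$
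In particular, $\mathrm{FN}(S_t)=o_p(b_j)$. All but $o_p(b_j)$ signal blocks have $\tilde\mu_i<2$. With probability tending to one, $S_t$ contains one of these, and hence contains every hit block. Thus $\mathrm{FP}(S_t)\ge N$, which forces $\mathrm{FN}(S_t)=o_p(a)$. It follows that $t-l_1\ge N-o_p(a)>w_j$ with probability tending to one. ∎

## Appendix D. Proof for Lemma 2

We have $v=(2b^2)^{-1}\sum_{i,j}(p_i-p_j)^2\ge\kappa^2$, so $0<q<1$. Let $\bar p$ be the mean of the $p_i$, and put
$$h=\sqrt{g^2+4v^3}/v,\qquad x_1=\bar p-qh,\qquad x_2=\bar p+(1-q)h.$$
The law with masses $1-q$ and $q$ at $x_1$ and $x_2$ has mean $\bar p$. Its variance is $q(1-q)h^2=v$, and its third central moment is $vh(1-2q)=g$. So for every polynomial $f$ of degree at most three,
$$\frac1b\sum_if(p_i)=(1-q)f(x_1)+qf(x_2).$$

The choices $f(p)=p(p-x_2)^2$ and $f(p)=(1-p)(p-x_1)^2$ show that $x_1\ge0$ and $x_2\le1$. Hence $h\le1-x_1\le1$. The choice $f(p)=(p-x_1)^2$ then gives
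$$bq=\sum_i\frac{(p_i-x_1)^2}{h^2}\ge l_1+\sum_{i\in\partial}(p_i-x_1)^2+(b-l_2)x_1^2.$$
Now $b-l_2\ge\kappa w$ and $(p-x_1)^2+\kappa x_1^2\ge\kappa p^2/2$. Therefore
$$bq\ge l_1+\frac\kappa2\sum_{i\in\partial}p_i^2\ge l_1+\frac{\kappa^2w}2.$$
Replacing each $p_i$ by $1-p_i$ replaces $q$ by $1-q$ and gives the upper bound. ∎

## Appendix E. Proof for Theorem 3

For $j=1,2,3$, let $\phi_j=b^{-1}\sum_ip_i^j$ and $\hat\phi_j=\mathbb E^*[x(s_1)\cdots x(s_j)]$. The triple is exchangeable, so
$$\hat v=\hat\phi_2-\hat\phi_1^2,\qquad \hat g=\hat\phi_3-3\hat\phi_1\hat\phi_2+2\hat\phi_1^3.$$
The same identities express $v$ and $g$ through the $\phi_j$. As a function of $(\phi_1,\phi_2,\phi_3)$, the number $q$ has a bounded gradient on the compact set $[-1,2]^3\cap\{\phi_2-\phi_1^2\ge\kappa^2/2\}$. Recall that $v\ge\kappa^2$. By Lemma 2, there is therefore $c_\kappa>0$ such that
$$\max_j|\hat\phi_j-\phi_j|\le c_\kappa w/b\quad\Longrightarrow\quad t^*\in[l_1,l_2]. \tag{12}$$
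Rounding does no harm, since $l_1$ and $l_2$ are integers.

*Bias.* Noise variables at distinct, pairwise non-adjacent sites are independent. So signal and null blocks contribute no bias. In a boundary block, the law of the triple is within total variation $3D/m$ of the uniform law on $B_i^3$. Hence, for $C_\kappa$ large enough,
$$|\mathbb E\hat\phi_j-\phi_j|\le\frac{3Dw}{mb}\le\frac{c_\kappa w}{2b}.$$

*Variance.* Expand each factor $x(s)=\mathbb I(s\in\mathscr D_{\mathscr A})+\epsilon(s)$. This writes $\hat\phi_j-\mathbb E\hat\phi_j$ as a sum of at most seven terms of the form
$$Z=\sum_{\mathbf u}\omega_{\mathbf u}\,\epsilon(u_1)\cdots\epsilon(u_r),\qquad r\in\{1,2,3\}.$$
Here $\mathbf u$ runs over $r$-tuples of distinct, pairwise non-adjacent sites in a common block. The weight $\omega_{\mathbf u}\ge0$ is at most the probability that $(s_1,\dots,s_r)=\mathbf u$. So $\sum\omega_{\mathbf u}\le1$, and $\omega_{\mathbf u}\le2/(bm^r)$ once $m\ge6D$.

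Suppose some site of $\mathbf u'$ is neither equal nor adjacent to a site of $\mathbf u$. Its noise is then independent of all other factors in the two products, so the products are uncorrelated. For each $\mathbf u$, at most $(3D)^r$ tuples $\mathbf u'$ remain. Each of these has covariance at most $(\sigma/\Delta)^{2r}$, by the Cauchy–Schwarz inequality and independence within tuples. Thus
$$\mathbb EZ^2\le2(3R)^r/b.$$
Since $R^2\le R+R^3$, Chebyshev's inequality and (12) complete the proof. ∎

## Appendix F. Proof for Theorem 4

Sufficiency is Theorem 3 with $D=1$. For necessity, take $\sigma=1$ and suppose (3) fails. Since $\bar w^2\gtrsim b$, there is a subsequence on which
$$\rho=O(1),\qquad \bar w^2\rho^6=O(b). \tag{13}$$
We may also assume that $\bar w/\sqrt b$ is either bounded or tends to infinity.

Let $U_q$ equal $\sqrt{(1-q)/q}$ with probability $q$, and $-\sqrt{q/(1-q)}$ otherwise. It has mean zero and variance one. Define a prior whose two mean levels are the values of $\Delta U_q/2$:

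- each of $b-\bar w$ ordinary blocks receives one independent copy of $\Delta U_q/2$, shared by its sites;
- in the other $\bar w$ special blocks, every site receives its own independent copy.

Suppose $q\to1/2$. The gap then lies in $[\Delta,2\Delta]$ eventually. Each special block is a boundary block with probability at least $3/4-o(1)$, and satisfies
$$\mathbb E\,p_i^2(1-p_i)^2\ge\{\mathbb E\,p_i(1-p_i)\}^2\ge1/36-o(1).$$
By the law of large numbers, the prior lies in the stated class with probability tending to one. A uniformly valid cut-off $\tilde t$ is therefore valid under the prior.

*Case $\bar w=O(\sqrt b)$.* Take $q=1/2$. Condition on the data and on the labels in the special blocks. The labels of the ordinary blocks are then independent Bernoulli variables. Their conditional variances are i.i.d., with mean bounded below because $\rho=O(1)$. So the conditional variance of $l_1$ is at least $cb$ with probability tending to one.

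By the Berry–Esseen theorem, every interval of length $\bar w$ then contains $l_1$ with conditional probability at most $1-c'$, for some $c'>0$. But $\tilde t\in[l_1,l_2]$ implies $l_1\in[\tilde t-\bar w,\tilde t]$. This contradicts validity.

*Case $\bar w/\sqrt b\to\infty$.* Take $q_0=1/2$ and $q_1=1/2+\zeta$, where $\zeta=8\bar w/b$. With probability tending to one, $l_2\le b/2+2\bar w$ under the first prior and $l_1\ge b/2+6\bar w$ under the second. So $\tilde t$ gives a consistent test between the two marginal laws $\mathbb P_0$ and $\mathbb P_1$ of the data.

Let $f_{q,\tau}$ be the density of $\tau U_q+N(0,1)$, and let $\varphi$ be the standard normal density. Then $f_{q_0,\tau}(x)=\varphi(x)e^{-\tau^2/2}\cosh(\tau x)\ge e^{-\tau^2/2}\varphi(x)$. Expanding in Hermite polynomials gives
$$\chi^2(f_{q_1,\tau}\|f_{q_0,\tau})\le e^{\tau^2/2}\sum_{j\ge1}\frac{\tau^{2j}}{j!}\big(\mathbb EU_{q_1}^j-\mathbb EU_{q_0}^j\big)^2.$$
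The terms $j=1,2$ vanish. Differentiating in $q$ bounds each remaining moment difference by $C^j\zeta$. Thus the divergence is $O(\tau^6\zeta^2)$ for bounded $\tau$.

In an ordinary block the sample mean is sufficient, and $\tau=\delta\sqrt{m+1}/2\le\rho$. At a site of a special block, $\tau=\delta/2$. Independence and (13) give
$$\log\{1+\chi^2(\mathbb P_1\|\mathbb P_0)\}\lesssim\zeta^2\{b\rho^6+\bar w(m+1)\delta^6\}\lesssim\bar w^2\rho^6/b=O(1).$$
Every event $E$ satisfies $\mathbb P_1(E)^2\le\{1+\chi^2(\mathbb P_1\|\mathbb P_0)\}\,\mathbb P_0(E)$. So no consistent test exists, a contradiction. ∎
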